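# Quantum Least Squares Regression by a telescoping sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares regression asks for the vector $x^*=A^+b$ minimizing $\|Ax-b\|_2$, where $A\in\mathbb R^{n\times p}$ and $b\in\mathbb R^n$. For sparse and well-conditioned $A$, Liu and Zhang showed that a quantum computer can approximate both the state $|x^*\rangle$ and the number $\|x^*\|_2^2$ in time logarithmic in the dimensions. We give an elementary proof of their theorem at full strength. Along the standard quantum walk of $A$, the residual $b-Ax^*$ stays fixed, while the iterates of $Ax^*$ form a telescoping sum. One end of the sum is $x^*$, and averaging over the length of the sum removes the other end. The proof needs no Hamiltonian simulation, no eigenvalue estimates for $A$, no diagonalization of the walk and no approximation theory. The only quantum subroutines it quotes are amplitude amplification and amplitude estimation.

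**Keywords** least squares regression, quantum walks, quantum algorithms

## 1 Introduction

**Quantum algorithms for linear systems, and their proofs** Harrow, Hassidim and Lloyd [HHL09] showed how to prepare the solution of a sparse linear system as a quantum state. They simulate $e^{iAt}$, estimate the eigenvalues of $A$, and rotate a qubit by their reciprocals. Wiebe, Braun and Lloyd [WBL12] applied the method to data fitting.

Childs, Kothari and Somma [CKS17] replaced eigenvalue estimation by a linear combination of steps of a quantum walk. Their proof decomposes the walk into invariant planes to obtain Chebyshev polynomials. It then expands $(1-(1-x^2)^d)/x$ in those polynomials and truncates the expansion with a binomial tail bound. Chebyshev iteration supplies a better polynomial [GKS21]. Chakraborty, Gilyén and Jeffery [CGJ19] treat least squares and norm estimation with nearly linear dependence on the condition number, using variable-time methods. Quantum singular value transformation (QSVT) [GSLW19] gives a short construction of $A^+$, once one has both the QSVT theorem and a bounded polynomial approximation to a multiple of $1/x$.

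Several recent solvers aim at simplicity, and each calls a substantial subroutine. Dalzell's [Dal24] uses QSVT and requires $b$ to lie in the column space of $A$. Kay and Tamon's [KT25] uses Hamiltonian simulation and a perturbative analysis. Shang's [Sha26] uses Lindbladian simulation and requires $A$ to be invertible. For invertible $A$, the optimal query complexity is now known [BHK26]. Our concern here is the amount of argument needed, and we claim no record in running time.

**Least Squares Regression** In least squares regression (LSR), $A$ may be rectangular and rank deficient, and $Ax=b$ may have no solution. The target is the shortest minimizer of $\|Ax-b\|$, namely $x^*=A^+b$, where $A^+$ is the Moore–Penrose pseudoinverse. We reprove the main theorem of Liu and Zhang [LZ17, Theorem 1], whose own proof follows the route of [HHL09].

**Theorem 1.** *Suppose that $A\in\mathbb R^{n\times p}$ has at most $s$ non-zero entries per row and per column, and that its non-zero singular values lie in $[1/\kappa,1]$. Let $0\neq b\in\mathbb R^n$, $x^*=A^+b$ and $0<\epsilon\le1$. With probability at least $0.99$, a quantum algorithm produces a state proportional to a vector $\tilde x$, and a number $\ell$, such that*
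$$\|\tilde x-x^*\|\le\epsilon\max\{\|x^*\|,\|b\|\},\qquad \big|\ell-\|x^*\|^2\big|\le\epsilon\big(\|x^*\|^2+\|b\|^2\big).$$
*Its running time is $O\big(s\kappa^3\epsilon^{-2}(\log(n+p)+\mathrm{polylog}(s,\kappa))\big)$.*

The proof is simpler than the earlier ones in three ways. First, inversion comes from an exact identity (Lemma 3), which follows directly from the normal equations. Rectangular, singular and inconsistent systems need no separate treatment. Second, the error term in that identity is bounded by a short induction (Lemma 4). These two lemmas replace both the spectral analysis of the walk and the approximation of $1/x$. Third, there are no series coefficients to load and no signal-processing phases to find. The walk steps are combined by Hadamard gates, an addition and a comparison. The running time we obtain, Eq.(6), is also smaller than Theorem 1 requires.

The tools have earlier sources. The walk is Szegedy's product of two reflections [Sze04], with the sparse encoding of [BC12, GSLW19]. Summing its powers is a linear combination of unitaries [CW12], so our algorithm belongs to the family of [CKS17], the closest earlier work. Eq.(2) below is the calculation behind the effective spectral gap lemma [LMR+11]. Splitting a vector into a fixed part and a telescoping part is the classical proof of the mean ergodic theorem [Rie38]. A related cancellation drives transducers [BJY24], and a pseudoinverse occurs as the catalyst of a two-reflection transducer in [ARZ26]. Evolving for a sum of independent uniform times appears in [BKS09]. Our contribution is the direct proof through Lemmas 3 and 4, which we have not seen elsewhere.

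**Statistic leverage scores and ridge regression** The same argument estimates leverage scores (Section 4) and covers ridge regression (Appendix A). Neither application is needed for Theorem 1.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_i$ for the standard basis vectors, and $\mathrm{row}(A)$, $\mathrm{col}(A)$ for the row and column spaces. In cost bounds, logarithms are taken to be at least 1. We use two basic facts about the pseudoinverse.

* **(F1)** We have $x^*\in\mathrm{row}(A)$, and the residual $r=b-Ax^*$ satisfies $A^Tr=0$.
* **(F2)** Each $z\in\mathrm{col}(A)$ equals $Ax$ for some $x\in\mathrm{row}(A)$ with $\|x\|\le\kappa\|z\|$, namely $x=A^+z$. The same holds with $A^T$ in place of $A$.

The input model is the usual sparse one, as in [LZ17, CKS17]. The numbers $s$, $\kappa$ and $\|b\|$ are known, and a circuit prepares $b/\|b\|$ in time $O(\log n)$. One oracle returns $A_{ij}$. A second maps $|i,t\rangle$ in place to $|i,j\rangle$, where $j$ is the $t$-th element of a list $J_i$ of $s$ distinct indices covering the support of row $i$. A third does the same for a list $I_j$ covering the support of column $j$.

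Lists may be padded with positions of zeros, including positions outside the matrix, so we may take $s$ to be a power of two. Time counts two-qubit gates and calls to the oracles and their inverses.

The one quantum result we quote is the following.

**Theorem 2** ([BHMT02])**.** *Let $V$ be a unitary circuit, $\Pi$ the projector onto a set of basis states, $y=\Pi V|0\rangle$ and $0<\delta\le1$. Each of the following tasks can be done with $O(1/\delta)$ uses of $V$, $V^{-1}$, tests for $\Pi$ and for $|0\rangle$, and further gates.*

*(a) Amplitude amplification: output exactly the state $y/\|y\|$ or report failure, where failure has probability at most $0.005$ if $\|y\|\ge\delta$.*

*(b) Amplitude estimation: output a number $a$ with $|a-\|y\|^2|\le2\delta\|y\|+\delta^2$, with probability at least $0.995$.*

Part (a) is Theorem 3 of [BHMT02], with the running time cut off by Markov's inequality. Part (b) is their Theorem 12 with $k=101$.

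## 3 Quantum algorithm for LSR

We first define the walk and the algorithm, then bound the errors and the cost. The guarantees scale with $b$, so we assume $\|b\|=1$.

Define linear maps $L$ on $\mathbb R^n$ and $R$ on $\mathbb R^p$ by
$$Le_i=\frac1{\sqrt s}\sum_{j\in J_i}|i,j\rangle\Big(A_{ij}|0\rangle+\sqrt{1-A_{ij}^2}\,|1\rangle\Big),\qquad Re_j=\frac1{\sqrt s}\sum_{i\in I_j}|i,j\rangle|0\rangle .$$
This makes sense because $|A_{ij}|\le\|A\|\le1$. Taking inner products gives
$$L^TL=I,\qquad R^TR=I,\qquad L^TR=A/s. \tag{1}$$
Hadamard gates, the row oracle and a rotation by $\arccos A_{ij}$ give a circuit $U_L:|i,0,0\rangle\mapsto Le_i$. Hadamard gates, the column oracle and a swap give $U_R:|j,0,0\rangle\mapsto Re_j$. The walk is the unitary
$$W=(I-2LL^T)(2RR^T-I).$$
Each of its two factors is a sign flip on basis states, conjugated by $U_L$ or $U_R$.

Put $\eta=\epsilon/16$. Let $M$ and $q$ be the least powers of two with $M\ge2s\kappa$ and $2^{-q}\le\eta$. Put $K=qM$ and $\alpha=2K/s$.

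> **Algorithm Telescope**
>
> **Input:** $A$, $b$ and $\epsilon$ as in Theorem 1, with $\|b\|=1$.
>
> **Output:** A state approximating the direction of $x^*$, and an estimate $\ell$ of $\|x^*\|^2$.
>
> **Algorithm:** Let $V$ be the circuit formed by Steps 1–4. Let $\Pi$ project onto the basis states in which the first register holds some $j\in\{1,\dots,p\}$ and every other qubit is 0.
>
> 1. Prepare $b$ in the first register and apply $U_L$.
> 2. With Hadamard gates, put counters $t_1,\dots,t_q\in\{0,\dots,M-1\}$ and $k\in\{0,\dots,K-1\}$ in uniform superposition.
> 3. Apply $W^k$. Flip a fresh flag qubit if $k\ge t_1+\dots+t_q$.
> 4. Apply $U_R^{-1}$, and repeat the Hadamard gates of Step 2.
> 5. Run amplitude amplification on $(V,\Pi)$ with $\delta=\eta/\alpha$, and output the first register. On failure, output the state $e_1$.
> 6. Separately, run amplitude estimation on $(V,\Pi)$ with the same $\delta$ to get $a$. Output $\ell=\alpha^2a$.

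The analysis rests on two identities. By Eq.(1),
$$WR=(I-2LL^T)R=R-\tfrac2sLA,\qquad W^{-1}L=(I-2RR^T)L=L-\tfrac2sRA^T .$$
Rearranging,
$$LA=\tfrac s2(I-W)R,\qquad RA^T=\tfrac s2(I-W^{-1})L. \tag{2}$$

**Lemma 3.** *For every integer $m\ge0$,*
$$\frac2s\sum_{k=0}^{m-1}R^TW^kLb=x^*-R^TW^mRx^* .$$

*Proof.* Write $b=r+Ax^*$. Since $A^Tr=0$, Eq.(2) shows that $W$ fixes $Lr$, and Eq.(1) shows that $R^TLr=0$. So $r$ contributes nothing to the sum. By Eq.(2) again,
$$\tfrac2sR^TW^kLAx^*=R^T(W^k-W^{k+1})Rx^*,$$
and these terms telescope. ∎

It remains to remove the term $R^TW^mRx^*$. Let $E=\frac1M\sum_{t=0}^{M-1}W^t$. When $m=t_1+\dots+t_q$, the average of $W^m$ over the counters is $E^q$.

**Lemma 4.** *Let $S=\{Rx:x\in\mathrm{row}(A)\}\cup\{Lz:z\in\mathrm{col}(A)\}$. Then $\|E^dv\|\le2^{-d}\|v\|$ for all $v\in S$ and all integers $d\ge0$.*

*Proof.* By (F2) and Eq.(2), each $v\in S$ can be written as $(I-W^{\pm1})v'$, for one of the two signs, with $v'\in S$ and $\|v'\|\le\frac{s\kappa}2\|v\|$. The product $E(I-W^{\pm1})$ telescopes to $1/M$ times a difference of two unitaries, so its norm is at most $2/M$. The case $d=0$ is trivial. Since $E$ commutes with $W$, induction gives
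$$\|E^dv\|\le\frac2M\|E^{d-1}v'\|\le\frac{s\kappa}M\,2^{-(d-1)}\|v\|\le2^{-d}\|v\|.\qquad ∎$$

Now regard $y=\Pi V|0\rangle$ as a vector in $\mathbb R^p$. Projecting the counters onto 0 averages over their values. Projecting the flag onto 0 keeps the terms with $k<t_1+\dots+t_q$, all of which occur because $t_1+\dots+t_q<K$. The remaining projection, after $U_R^{-1}$, applies $R^T$. Hence Lemma 3 gives
$$\alpha y=\frac{\alpha}{KM^q}\sum_{t_1,\dots,t_q}\ \sum_{k<t_1+\dots+t_q}R^TW^kLb=x^*-R^TE^qRx^* . \tag{3}$$
By (F1) and Lemma 4, the last term has norm at most $\eta\|x^*\|$.

The only operation that needs rounding is the rotation in $U_L^{\pm1}$, which occurs at most $2K$ times in $V$. We compute its angle to within $\eta/(2K\alpha)$. Errors in a product of unitaries add at worst, so $V|0\rangle$ moves by at most $\eta/\alpha$. From now on $V$ and $y$ refer to this rounded circuit, to which Theorem 2 applies as it stands. With $\hat x=\alpha y$ and $\mu=1+\|x^*\|$, we have
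$$\|\hat x-x^*\|\le\eta\mu. \tag{4}$$

We check the output state first.

**Lemma 5.** *With probability at least $0.995$, Step 5 outputs a state proportional to a vector $\tilde x$ with $\|\tilde x-x^*\|\le\epsilon\max\{\|x^*\|,1\}$.*

*Proof.* It suffices to obtain error at most $3\eta\mu$, because $\mu\le2\max\{\|x^*\|,1\}$. If amplification succeeds, take $\tilde x=\hat x$ and use Eq.(4). When $\|\hat x\|\ge\eta$ we have $\|y\|\ge\delta$, so it succeeds with probability at least $0.995$. When $\|\hat x\|<\eta$, failure is harmless: the output is then proportional to $\tilde x=\eta e_1$, and $\|\tilde x-x^*\|\le\eta+\|\hat x\|+\eta\mu\le3\eta\mu$. ∎

The norm estimate follows from Eq.(4) as well.

**Lemma 6.** *With probability at least $0.995$, $\big|\ell-\|x^*\|^2\big|\le\epsilon(\|x^*\|^2+1)$.*

*Proof.* Eq.(4) gives $\|\hat x\|\le2\mu$. By Theorem 2(b) and Eq.(4), with the stated probability,
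$$\big|\ell-\|x^*\|^2\big|\le\big(2\eta\|\hat x\|+\eta^2\big)+\eta\mu\big(\|\hat x\|+\|x^*\|\big)\le5\eta\mu^2+3\eta\mu^2. \tag{5}$$
Now use $\mu^2\le2(\|x^*\|^2+1)$ and $\eta=\epsilon/16$. ∎

Both conclusions hold together with probability at least $0.99$. We turn to the cost. One controlled step of $W$ takes time
$$G=O\big(\log(n+p)+\mathrm{polylog}(s\kappa/\epsilon)\big),$$
where the second term pays for computing, applying and uncomputing the rounded angle. Controlling on the bits of $k$, we apply $W^k$ with $K-1$ such steps. The Hadamard gates, addition and comparison take $O(q\log K)$ gates, including the erasure of their workspace. So $V$ and the two tests in Theorem 2 each take time $O(KG)$.

Steps 5 and 6 use them $O(\alpha/\eta)$ times. Since $K\le4s\kappa q$, $\alpha\le8\kappa q$ and $q=O(\log(1/\epsilon))$, the total time is
$$O\Big(s\kappa^2\epsilon^{-1}\log^2(1/\epsilon)\,\big(\log(n+p)+\mathrm{polylog}(s\kappa/\epsilon)\big)\Big). \tag{6}$$
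Every fixed power of $\log(1/\epsilon)$ is $O(1/\epsilon)$. Thus Eq.(6) is $O\big(s\kappa^2\epsilon^{-2}(\log(n+p)+\mathrm{polylog}(s,\kappa))\big)$, and Theorem 1 follows with a factor $\kappa$ to spare.

## 4 Quantum algorithm for statistic leverage scores

The $i$-th leverage score of $A$ is $h_i=\|AA^+e_i\|^2$. It can be read from the residual, which Section 3 discarded.

**Corollary 7.** *For $A$ as in Theorem 1 and any $i$, one can estimate $h_i$ to within $\epsilon$, with probability at least $0.99$, in time $O(s\kappa\epsilon^{-1}\log(1/\epsilon)\,G)$.*

*Proof.* Take $b=e_i$, so that $h_i=\|Ax^*\|^2=1-\|r\|^2$. Since $W$ fixes $Lr$, Lemma 4 gives
$$\|E^qLb-Lr\|=\|E^qLAx^*\|\le\eta.$$
Prepare $Lb$ and the counters $t_1,\dots,t_q$, apply $W^{t_1}\cdots W^{t_q}$, and repeat the Hadamard gates on the counters. The component $y$ with all counters 0 is $E^qLb$, up to rounding error at most $\eta$. Both $y$ and $r$ have norm at most 1, so $\big|\|y\|^2-\|r\|^2\big|\le4\eta$. Theorem 2(b) with $\delta=\eta$ now gives $|(1-a)-h_i|\le7\eta\le\epsilon$ in time $O(KG/\eta)$. ∎

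This matches the bound stated in [LZ17, Theorem 4] only up to a factor $\mathrm{polylog}(1/\epsilon)$.

## 5 Concluding remarks

We derived Theorem 1 from one observation: under the isometries $L$ and $R$, multiplication by $A$ becomes a difference of consecutive walk steps, so summing the steps undoes it. The singular values enter only through (F2), and sparsity only through the circuits for $L$ and $R$. The argument therefore applies to any other input model that supplies circuits for isometries satisfying Eq.(1). We have not treated the truncated SVD problem of [LZ17], which requires separating non-zero singular values from one another.

## A Application to ridge regression

We use the standard stacking reduction, as in [LZ17]. For $\lambda>0$, the minimizer of $\|Ax-b\|^2+\lambda\|x\|^2$ is $B^+c$, where
$$B=\frac1{\sqrt{1+\lambda}}\begin{bmatrix}A\\ \sqrt\lambda\,I_p\end{bmatrix},\qquad c=\frac1{\sqrt{1+\lambda}}\begin{bmatrix}b\\0\end{bmatrix}.$$
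The matrix $B$ has at most $s+1$ non-zero entries per row and column, and $\|c\|\le\|b\|$. Since $B^TB=(A^TA+\lambda I_p)/(1+\lambda)$, its singular values lie in $[1/\kappa_\lambda,1]$ with $\kappa_\lambda=\sqrt{1+1/\lambda}$. So Theorem 1 holds for ridge regression with $\kappa_\lambda$ in place of $\kappa$. This implies [LZ17, Theorem 2], whose parameter $\kappa'=\max\{1,\sqrt\lambda\}/\min\{1/\kappa,\sqrt\lambda\}$ satisfies $\kappa_\lambda\le\sqrt2\,\kappa'$.
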